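# Musec Without the Rank Factor: Matching Bounds for Weakly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Musec is a variant of Muon that clips the singular values of its momentum. Liu, Wang and Luo (2026) proved that it finds a $(\delta,\epsilon)$-Goldstein stationary point of a $\rho$-weakly convex function with $O(r^{3/2}\delta^{-1}\epsilon^{-3}+\delta^2\rho^3r^{-3/2})$ stochastic subgradients, where $r$ is the smaller matrix dimension. We improve this to $O(\delta^{-1}\epsilon^{-3}+\rho\epsilon^{-2})$, which is free of $r$ and linear in $\rho$. A learning-rate cooldown gives $O(\rho\epsilon^{-4}+\epsilon^{-2}\log^2\frac1{\delta\epsilon})$, which is smaller for small radii. The constant-step analysis also covers Soft Musec with finitely many Newton–Schulz iterations.

We prove two lower bounds. The term $\rho\epsilon^{-2}$ is necessary for every subgradient method with deterministic queries. Every randomized method needs $\Omega(\min\{\delta^{-1}\epsilon^{-3},\rho\epsilon^{-4}\})$ queries, for radii as small as $\exp(-c\epsilon^{-2/3})$. The earlier $\delta^{-1}\epsilon^{-3}$ lower bounds require $\delta\gtrsim\epsilon$.

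## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. To stabilize it, Liu, Wang and Luo (2026) introduced Musec, which truncates the singular values at a threshold $D$ and stores the result as the next momentum. They studied the problem

$$\min_{W\in\mathbb R^{m\times n}} f(W)=\mathbb E_\xi[F(W;\xi)]$$

for Lipschitz, $\rho$-weakly convex $f$. With $r=\min(m,n)$ and the other problem constants fixed, their main theorem gives the complexity

$$O\big(r^{3/2}\delta^{-1}\epsilon^{-3}+\delta^2\rho^3r^{-3/2}+r^{3/4}\delta^{-1}\big).\tag{1}$$

Unlike the method of Cutkosky et al. (2023), Musec does not randomize its query points. It is natural to ask which parts of (1) are the price of spectral clipping, which are the price of deterministic queries, and which can be removed. Our contributions are as follows.

- **Upper bounds.** We remove $r$ from (1) and make the dependence on $\rho$ linear, for every threshold $D\ge\epsilon$ (Corollary 4.5). With a cooldown, the dependence on $1/\delta$ becomes polylogarithmic (Theorem 4.7).
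- **The implemented method.** We prove convergence of Soft Musec with an explicit number of Newton–Schulz iterations (Corollary 5.2). The bound (1) covers only exact clipping.
- **Lower bounds.** We show that the linear term in $\rho$ is the exact price of deterministic queries (Theorem 6.1). We also match the other polynomial terms, down to exponentially small radii (Theorem 6.2). The tool is a hard chain of length $S$ whose Lipschitz constant is $O(\log^{3/2}S)$, in place of the usual $O(\sqrt S)$.

The table shows the three resulting regimes. Its last column holds under the conditions of Section 6.

| Range of $\rho$ | Our bound for Musec | Optimal among |
|---|---|---|
| $\rho\le\epsilon/\delta$ | $\rho\epsilon^{-4}+\epsilon^{-2}\log^2\frac1{\delta\epsilon}$ | all methods, up to the second term |
| $\epsilon/\delta\le\rho\le1/(\delta\epsilon)$ | $\delta^{-1}\epsilon^{-3}$ | all methods |
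| $\rho\ge1/(\delta\epsilon)$ | $\rho\epsilon^{-2}$ | subgradient methods with deterministic queries |

**Recent work.** Kornowski (2026) proved that zero-respecting methods need $\Omega(\delta^{-1}\epsilon^{-3})$ queries even with exact gradients. That result assumes $\delta\gtrsim\epsilon$, as does the stochastic lower bound of Cutkosky et al. (2023). Li and Pan (2026) proved an $\Omega(\rho\epsilon^{-4})$ bound for Moreau-envelope stationarity with an exact oracle, assuming $\rho\lesssim1$. Theorem 6.2 uses a noisy oracle, so it does not subsume the exact-oracle results, but it relaxes both parameter restrictions exponentially.

**Paper Organization.** Sections 2 and 3 give background. Section 4 states the upper bounds, Section 5 treats Soft Musec, and Section 6 states the lower bounds. Section 7 concludes, and the appendix contains the proofs.

## 2 Related Work

**Matrix-Aware Optimizers.** X. Jiang et al. (2026) apply spectral clipping to the output of a base optimizer. For nonsmooth nonconvex objectives, R. Jiang et al. (2026) analyze Pion and Leon, and Li and Tsuchiya (2026) analyze Muon with finitely many Newton–Schulz iterations. These two papers use online-to-nonconvex conversion and a relaxation of Goldstein stationarity. The work closest to ours is Liu, Wang and Luo (2026).

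**Nonconvex Nonsmooth Optimization.** Zhang et al. (2020) gave finite-time guarantees for Goldstein stationarity, and Cutkosky et al. (2023) obtained the rate $\delta^{-1}\epsilon^{-3}$. Jordan et al. (2023) showed that randomization is necessary for general Lipschitz functions. Ji and Yuan (2026) observed that weak convexity can replace it, and we use their descent inequality. Zhang and Cutkosky (2024) controlled the spread of the iterates through the squared norm of the momentum. We use the same quantity to obtain Goldstein certificates with a fixed radius.

Davis and Drusvyatskiy (2019) proved the rate $\rho\epsilon^{-4}$ for the Moreau envelope, which certifies stationarity at radius about $\epsilon/\rho$. For convex functions, recursive regularization reaches finer scales (Allen-Zhu, 2018; Davis and Drusvyatskiy, 2018). Our cooldown proof instead adapts the moving comparators of last-iterate analysis (Zamani and Glineur, 2023).

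## 3 Preliminaries and Background

### 3.1 Notations

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The map $\mathrm{Clip}_D$ replaces each singular value $w$ by $\min(w,D)$. It is the Euclidean projection onto $\{X:\|X\|_2\le D\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Problem Formulation

**Assumption 3.1.** The function $f$ is $L$-Lipschitz, $f(W_0)-\inf f\le\Delta$, and $f$ is $\rho$-weakly convex:
$$f(V)\ge f(W)+\langle H,V-W\rangle-\tfrac\rho2\|V-W\|^2\qquad\text{for all }V,W\text{ and }H\in\partial f(W).$$

**Assumption 3.2.** The oracle uses a fresh sample at each call and satisfies $\mathbb E\,G(W;\xi)\in\partial f(W)$ and $\mathbb E\|G(W;\xi)\|^2\le L^2$.

The assumptions of Liu, Wang and Luo, with variance $\sigma^2$, imply ours with $L^2+\sigma^2$ in place of $L^2$.

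**Definition 3.3.** Let $\partial_\delta f(W)=\mathrm{conv}\bigcup_{\|V-W\|\le\delta}\partial f(V)$ and $\mathcal G_\delta(W)=\mathrm{dist}(0,\partial_\delta f(W))$. A method *finds a $(\delta,\epsilon)$-stationary point* if its output $\widehat W$ satisfies $\mathbb E\,\mathcal G_\delta(\widehat W)\le\epsilon$.

We assume $\epsilon\le L$ and $\delta\epsilon\le\Delta$. Otherwise $W_0$ is already stationary, by the Lipschitz bound or by Ekeland's principle.

## 4 Methodology

### 4.1 The Algorithm

We state the method for a general map $\mathcal S$. Musec is the case $\mathcal S=\mathrm{Clip}_D$.

> **Algorithm 1.** Input: $W_0$, $\beta\in(0,1]$, learning rates $\eta_t$. Set $M_1=0$. For $t=1,2,\dots$:
> $$W_t=W_{t-1}-\eta_tM_t,\qquad G_t=G(W_t;\xi_t),$$
> $$\widehat M_{t+1}=(1-\beta)M_t+\beta G_t,\qquad M_{t+1}=\mathcal S(\widehat M_{t+1}).$$

With a constant learning rate, we return a uniformly random iterate among $W_1,\dots,W_N$. This is the output rule of Liu, Wang and Luo with epoch length one. The only change to their algorithm is that the momentum starts at zero.

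### 4.2 Clipping as Dissipation

The constant-step analysis uses one property of $\mathcal S$: it can move a matrix far only by reducing its squared norm.

**Definition 4.1.** Let $\mathcal D(X)=\|X\|^2-\|\mathcal S(X)\|^2$. The map $\mathcal S$ is *$(\kappa,\zeta)$-admissible* if, for every $X$,
$$\mathcal D(X)\ge0\qquad\text{and}\qquad\|X-\mathcal S(X)\|\le\zeta+\frac{\mathcal D(X)}{2\kappa}.$$

**Proposition 4.2.** For $\mathcal S=\mathrm{Clip}_D$ we have $\mathcal D(X)\ge2D\|X-\mathcal S(X)\|_*$. Hence $\mathrm{Clip}_D$ is $(\kappa,0)$-admissible for every $\kappa\le D$.

This follows by summing $w^2-D^2\ge2D(w-D)$ over the singular values $w>D$.

### 4.3 Convergence Analysis

Write $\mu_t=\mathbb E\|M_t\|^2$ and $d_t=\mathcal D(\widehat M_{t+1})/(2\beta)$. The decrease of $f$ controls both quantities.

**Lemma 4.3.** Let $\mathcal S$ be admissible, let $\eta_t=\eta\le1/\rho$, and put $\mathcal E=\frac{2\Delta}{\eta N}+4\beta L^2$. Then
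$$\sum_{t=1}^N(\mu_t+\mathbb Ed_t)+\frac{\mu_{N+1}}\beta\le N\mathcal E.$$

The rank enters (1) through the estimate $\|M_t\|\le\sqrt rD$, applied on epochs of fixed duration. We instead cut the trajectory by arc length, with a random offset that exists only in the proof. The mean-square bound of Lemma 4.3 then suffices.

**Theorem 4.4.** Let $\mathcal S$ be $(\kappa,\zeta)$-admissible, $\eta_t=\eta\le1/\rho$ and $N\ge1/\beta$. With $\mathcal E$ as in Lemma 4.3, every $\delta>0$ satisfies
$$\frac1N\sum_{t=1}^N\mathbb E\,\mathcal G_\delta(W_t)\le4\sqrt{\mathcal E}+\frac{3\eta\mathcal E}{\beta\delta}+\frac{\mathcal E}\kappa+\frac\zeta\beta.\tag{2}$$

**Corollary 4.5.** Let $\nu=\epsilon/9$ and $\kappa=\min\{D,\nu\}$, and choose
$$\beta=\frac{\kappa\nu}{8L^2},\qquad\eta=\min\Big\{\frac1\rho,\frac{\delta\nu}{8L^2}\Big\},\qquad N=\Big\lceil\max\Big\{\frac1\beta,\frac{4\Delta}{\eta\kappa\nu}\Big\}\Big\rceil.\tag{3}$$
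For every $D\ge\nu$, Musec finds a $(\delta,\epsilon)$-stationary point with
$$N=O\Big(\frac{\Delta L^2}{\delta\epsilon^3}+\frac{\rho\Delta}{\epsilon^2}\Big)\tag{4}$$
oracle calls. For $D<\nu$ the bound is multiplied by $\nu/D$.

**Remark 4.6.** We have
$$\sqrt r\,\rho\epsilon^{-2}=(r^{3/2}\delta^{-1}\epsilon^{-3})^{2/3}(\delta^2\rho^3r^{-3/2})^{1/3}.$$
So (4) improves on (1) by a factor of order at least $\sqrt r$ for every $\rho$, and by $r^{3/2}$ when $\rho\le1/(\delta\epsilon)$. Even for $r=1$, it gains a factor $(\rho\delta\epsilon)^2$ when $\rho>1/(\delta\epsilon)$.

For $\delta\ll\epsilon/\rho$, a decaying learning rate does better still.

> **Algorithm 2 (Musec with cooldown).** For a large absolute constant $C_0$, set
> $$\Lambda=\min\Big\{\frac1{4\rho},\frac\Delta{\epsilon^2}\Big\},\qquad J=\Big\lceil\log\Big(e+\frac\Delta{\delta\epsilon}\Big)\Big\rceil,$$
> $$T_1=\Big\lceil\frac{C_0L^2}{\epsilon^2}\Big\rceil,\qquad N_1=T_1\Big\lceil\frac{C_0\Delta}{\Lambda\epsilon^2}\Big\rceil,\qquad T_2=JT_1.$$
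> 1. Draw $\tau$ uniformly from $\{1,\dots,N_1\}$. Run Musec with $\beta=1/T_1$ and $\eta=\Lambda/T_1$. Let $\overline W$ be the average of $W_\tau,\dots,W_{\tau+T_1-1}$.
> 2. Restart Musec at $\overline W$ with $\beta=1/T_2$ and $\eta_t=\theta\Lambda(1-\theta)^{t-1}$, where $\theta=\beta/8$.
> 3. Return $W_t$, with $t$ uniform among the integers in $((8J+1)T_2,(8J+2)T_2]$.

**Theorem 4.7.** For every $D\ge\epsilon$, Algorithm 2 finds a $(\delta,\epsilon)$-stationary point, and its number of oracle calls is
$$O\Big(\frac{\rho\Delta L^2}{\epsilon^4}+\frac{L^2}{\epsilon^2}\log^2\Big(e+\frac\Delta{\delta\epsilon}\Big)\Big).$$

## 5 A Practical Implementation

Liu, Wang and Luo run their experiments with Soft Musec, which avoids the SVD. Assume $m=r$, transposing if necessary. Given $X$, put $A=XX^\top+D^2I$, $Y_0=A/\|A\|$ and $Z_0=I$, and iterate
$$T_k=\tfrac12(3I-Z_kY_k),\qquad Y_{k+1}=Y_kT_k,\qquad Z_{k+1}=T_kZ_k.$$
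Soft Musec with $q$ iterations is Algorithm 1 with $\mathcal S_q(X)=DZ_qX/\sqrt{\|A\|}$. We analyze it in exact arithmetic. This map also shrinks small singular values, and the parameter $\zeta$ accounts for that loss.

**Proposition 5.1.** For every $\kappa\le D/4$, the map $\mathcal S_q$ is $(\kappa,\zeta)$-admissible with
$$\zeta=\frac{\kappa^3}{D^2}+\frac\kappa2\exp\Big(-\frac{2^q}{2\sqrt r}\Big).$$

**Corollary 5.2.** Let $D>0$, $\nu=\epsilon/9$ and $\kappa=\nu\min\{1,D/(4L)\}$. Use the parameters (3) and any $q\ge\log_2(2\sqrt r\log(1/\beta))$. Then Soft Musec finds a $(\delta,\epsilon)$-stationary point with $O(1+L/D)$ times the number of calls in (4).

For $D\ge L$, this is the rate (4) with $\frac12\log_2r+\log_2\log(2L/\epsilon)+O(1)$ Newton–Schulz iterations per step.

## 6 Lower Bounds

Both results concern instances that satisfy Assumptions 3.1 and 3.2, with $W_0=0$ and $mn$ sufficiently large.

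A *subgradient method with deterministic queries* sees only the oracle answers and chooses each query as a deterministic function of the earlier answers. Its final output may be random. Constant-step Musec belongs to this class.

**Theorem 6.1.** Let $L\ge6\epsilon$ and $\Delta\ge16\delta\epsilon$. No subgradient method with at most $\rho\Delta/(64\epsilon^2)$ deterministic queries finds a $(\delta,\epsilon)$-stationary point on every instance, even if the oracle is noiseless.

The proof is a quantitative form of the hidden-direction argument of Jordan et al. (2023).

**Theorem 6.2.** Let $\mathcal T=\min\{\Delta/(\delta\epsilon),\ \rho\Delta/\epsilon^2\}$. Suppose that $\mathcal T\ge C$ and $L\ge C\epsilon\log^{3/2}\mathcal T$. Then every randomized method that finds a $(\delta,\epsilon)$-stationary point on every instance needs at least $c\,\mathcal TL^2/\epsilon^2$ queries. This holds even if it also observes exact function values.

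The proof follows the framework of Carmon et al. (2020) and Arjevani et al. (2023): a zero-chain, a random rotation, and an oracle that rarely reveals the next coordinate. Their chain has gradients of order $\epsilon\sqrt{\mathcal T}$, which forces $\mathcal T\lesssim L^2/\epsilon^2$ in our setting. Our chain locates its active coordinate by a smoothed binary search, and allows $\mathcal T\le\exp(c(L/\epsilon)^{2/3})$.

**Corollary 6.3.** Assume the conditions of Theorem 6.2.

1. If $\rho\ge\epsilon/\delta$, then (4) is optimal up to an absolute constant among subgradient methods with deterministic queries.
2. If $\epsilon/\delta\le\rho\le L^2/(\delta\epsilon)$, then (4) is optimal among all methods.
3. If $J^2\epsilon^2/\Delta\le\rho\le\epsilon/\delta$, then Theorem 4.7 is optimal among all methods.

Each item follows by comparing the upper bound with Theorems 6.1 and 6.2.

## 7 Conclusion

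Spectral clipping of the momentum costs no factor of the rank. Deterministic queries cost an additive term of order $\rho\Delta/\epsilon^2$, which Musec attains. Our lower bounds do not address the additive logarithmic term in Theorem 4.7, or the range $\log\mathcal T\gg(L/\epsilon)^{2/3}$. Theorem 6.2 also uses noise that is bounded in second moment, and does not cover oracles bounded by $L$ almost surely.

# Appendix

Appendix A treats the constant learning rate, Appendix B the cooldown, Appendix C Soft Musec, and Appendix D the lower bounds.

## A Convergence Analysis

Let $\mathcal F_t$ be generated by $W_0,\xi_1,\dots,\xi_t$. Then $W_t$ and $M_t$ are $\mathcal F_{t-1}$-measurable. Put
$$H_t=\mathbb E[G_t\mid\mathcal F_{t-1}]\in\partial f(W_t),\qquad Z_t=G_t-H_t,$$
$$R_t=\frac{\widehat M_{t+1}-M_{t+1}}\beta,\qquad\alpha_t=\mathbb E\langle H_t,M_t\rangle.$$
The $Z_t$ are martingale differences with $\mathbb E\|Z_t\|^2\le L^2$. The update and admissibility give
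$$H_t=M_t+\frac{M_{t+1}-M_t}\beta+R_t-Z_t,\qquad\|R_t\|\le\frac\zeta\beta+\frac{d_t}\kappa.\tag{5}$$

### A.1 Proof of Lemma 4.3

Since $\mathcal D\ge0$, convexity gives $\mu_{t+1}\le(1-\beta)\mu_t+\beta L^2$. Hence $\mu_t\le L^2$ and $\mathbb E\|G_t-M_t\|^2\le4L^2$. Expanding
$$\|M_{t+1}\|^2+2\beta d_t=\|M_t+\beta(G_t-M_t)\|^2$$
and taking expectations gives
$$\alpha_t\ge\mu_t+\mathbb Ed_t+\frac{\mu_{t+1}-\mu_t}{2\beta}-2\beta L^2.\tag{6}$$
Weak convexity at $W_t$ gives
$$\mathbb E[f(W_{t-1})-f(W_t)]\ge\eta_t\Big(\alpha_t-\frac{\rho\eta_t}2\mu_t\Big).\tag{7}$$
Both inequalities hold for any learning rates. For $\eta_t=\eta\le1/\rho$, summing them and using $\mu_1=0$ yields
$$\sum_{t=1}^N\Big(\frac{\mu_t}2+\mathbb Ed_t\Big)+\frac{\mu_{N+1}}{2\beta}\le\frac\Delta\eta+2\beta L^2N.$$
Multiplying by two proves the lemma. ∎

### A.2 Proof of Theorem 4.4

By Lemma 4.3, the theorem is the case $I=\{1,\dots,N\}$ of the following statement.

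**Lemma A.1.** Let $\mathcal S$ be $(\kappa,\zeta)$-admissible. Let $I=\{a,\dots,b\}$ satisfy $|I|\ge1/\beta$, and let $\eta_t\le\eta$ on $I$. Suppose that a number $\mathcal E\ge\beta L^2$ satisfies
$$\sum_{t\in I}(\mu_t+\mathbb Ed_t)+\frac{\mu_a+\mu_{b+1}}\beta\le|I|\,\mathcal E.$$
Then $|I|^{-1}\sum_{t\in I}\mathbb E\,\mathcal G_\delta(W_t)$ is at most the right side of (2).

*Proof.* Let $s_t=\sum_{i=a+1}^t\eta_i\|M_i\|$, and let $\omega$ be uniform on $[0,\delta)$ and independent of the run. Partition $I$ into the blocks on which $\lfloor(s_t+\omega)/\delta\rfloor$ is constant. Call $t>a$ a *cut* if it starts a block. Given the run, $t$ is a cut with probability at most $\eta\|M_t\|/\delta$.

Any two iterates in a block $B$ are within distance $\delta$. So $|B|^{-1}\sum_{i\in B}H_i\in\partial_\delta f(W_t)$ for every $t\in B$. Summing (5) over each block gives
$$\begin{aligned}\sum_{t\in I}\mathcal G_\delta(W_t)\le{}&\sum_{t\in I}(\|M_t\|+\|R_t\|)+\frac{\|M_a\|+\|M_{b+1}\|}\beta\\&+\frac2\beta\sum_{t\text{ cut}}\|M_t\|+\sum_B\Big\|\sum_{t\in B}Z_t\Big\|.\end{aligned}$$
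Take expectations and divide by $|I|$. The first three terms are at most, in order,
$$\sqrt{\mathcal E}+\frac\zeta\beta+\frac{\mathcal E}\kappa,\qquad\sqrt{\frac{2\mathcal E}{\beta|I|}}\le\sqrt{2\mathcal E},\qquad\frac{2\eta}{\beta\delta|I|}\sum_{t\in I}\mu_t\le\frac{2\eta\mathcal E}{\beta\delta}.$$

For the last term, the index of the block containing $t$ is determined by $\mathcal F_{t-1}$ and $\omega$. Orthogonality of martingale differences therefore gives $\mathbb E\sum_B\|\sum_{t\in B}Z_t\|^2\le|I|L^2$. The expected number of blocks is at most $1+|I|\eta\sqrt{\mathcal E}/\delta$. By Cauchy–Schwarz and $L^2\le\mathcal E/\beta$, the last term contributes at most
$$L\Big(\frac1{|I|}+\frac{\eta\sqrt{\mathcal E}}\delta\Big)^{1/2}\le\sqrt{\mathcal E}+\Big(\sqrt{\mathcal E}\cdot\frac{\eta\mathcal E}{\beta\delta}\Big)^{1/2}\le\frac32\sqrt{\mathcal E}+\frac{\eta\mathcal E}{2\beta\delta}.$$
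Adding the four bounds proves the lemma. ∎

### A.3 Proof of Corollary 4.5

Suppose that $\mathcal S$ is $(\kappa,\zeta)$-admissible with $\kappa\le\nu$ and $\zeta\le\beta\nu$. The choices (3) give $\mathcal E\le\kappa\nu$ and $\eta\le\beta\delta/\kappa$. So (2) is at most $4\nu+3\nu+\nu+\nu=\epsilon$. Moreover,
$$N=O\Big(\frac\nu\kappa\Big(\frac{L^2}{\epsilon^2}+\frac{\Delta L^2}{\delta\epsilon^3}+\frac{\rho\Delta}{\epsilon^2}\Big)\Big).$$
The second term absorbs the first because $\Delta\ge\delta\epsilon$. Proposition 4.2 completes the proof. ∎

## B Analysis of the Cooldown

Here $\mathcal S=\mathrm{Clip}_D$ and $\rho\Lambda\le1/4$. Define the local gap
$$\Gamma(W)=\max_{\|U\|_2\le D}\Big\{\frac{f(W)-f(W-\Lambda U)}\Lambda-\frac{\|U\|^2}4\Big\}\ge0.$$

### B.1 The First Phase

**Lemma B.1.** $\mathbb E\,\Gamma(\overline W)\le390\,\epsilon^2/C_0$.

*Proof.* Write $T=T_1$ and $\mathcal E=2\Delta/(\eta N_1)+4L^2/T\le6\epsilon^2/C_0$. Apply Lemma 4.3 to a run of $2N_1$ steps, which is independent of $\tau$. Averaging over $\tau$ gives
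$$\mathbb E[\|M_{\tau+i}\|^2+d_{\tau+i}]\le2\mathcal E\qquad(0\le i\le T).$$

Relabel $\tau,\dots,\tau+T$ as $1,\dots,T+1$. Put $V_s=(W_s-\overline W)/\Lambda$ and $\bar M=(T^{-1}\sum_{s\le T}\|M_s\|^2)^{1/2}$. Then $\sum_{s\le T}V_s=0$ and $V_s-V_{s+1}=M_{s+1}/T$. It follows that $\|V_s\|\le\bar M$ and $\|V_s\|_2\le D$ for $s\le T$.

Fix $U$ with $\|U\|_2\le D$. Apply Jensen's inequality to $f+\frac\rho2\|\cdot-\overline W\|^2$, and then weak convexity at each $W_s$:
$$\frac{f(\overline W)-f(\overline W-\Lambda U)}\Lambda\le\frac1T\sum_{s\le T}\langle H_s,V_s+U\rangle+\frac{\bar M^2}4+\frac{\|U\|^2}8.$$
Proposition 4.2 gives $\langle R_s,V_s+U\rangle\le2D\|R_s\|_*\le2d_s$. By (5),
$$P_s:=\frac1T\sum_{i\le s}(H_i-R_i)=M_{s+1}-M_1+\frac1T\sum_{i\le s}(M_i-Z_i),$$
so $\mathbb E\|P_s\|^2\le(3\sqrt{2\mathcal E}+L/\sqrt T)^2\le23\mathcal E$. Summation by parts gives
$$\frac1T\sum_{s\le T}\langle H_s-R_s,V_s+U\rangle=\langle P_T,V_T+U\rangle+\frac1T\sum_{s<T}\langle P_s,M_{s+1}\rangle.$$
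Since $\langle P_T,U\rangle\le2\|P_T\|^2+\|U\|^2/8$, we obtain
$$\Gamma(\overline W)\le\frac2T\sum_{s\le T}d_s+2\|P_T\|^2+\|P_T\|\bar M+\frac1T\sum_{s<T}\|P_s\|\|M_{s+1}\|+\frac{\bar M^2}4.$$
The expectation is at most $(4+46+2\sqrt{46}+\frac12)\mathcal E\le65\mathcal E$. ∎

### B.2 The Second Phase

Now $W_0=\overline W$, $T=T_2$, $\beta=1/T$ and $\theta=\beta/8$. For the analysis, let the run continue forever. It converges to a point $W_\infty$, because the $M_t$ are bounded and $\sum_t\eta_t=\Lambda$.

Let $\Lambda_s=\sum_{t\ge s}\eta_t=\eta_s/\theta$. For a sequence $(x_t)$, define the tail average
$$[x]_s=\Lambda_s^{-1}\sum_{t\ge s}\eta_tx_t=\theta x_s+(1-\theta)[x]_{s+1}.$$
Put $Q_s=[\mu]_s$, $n_0=(8J+1)T$ and $B=\mathbb E\,\Gamma(W_0)+5J\beta L^2$. Lemma B.1 gives $B\le395\,\epsilon^2/C_0$.

**Lemma B.2.** For all $s\le n_0$, we have $Q_s\le4B$ and $[\mathbb Ed]_s\le2B+\mu_s/16$.

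*Proof.* Let $A_s=[\alpha]_s$, $U_s=[M]_s$ and $Y_s=U_{s+1}-M_s$. Then
$$\|U_s\|_2\le D,\qquad W_\infty=W_{s-1}-\Lambda_sU_s,\qquad U_s=M_s+(1-\theta)Y_s.$$
Write $u_s=\mathbb E\|U_s\|^2\le Q_s$, $y_s=\mathbb E\|Y_s\|^2$ and $v_s=\mathbb E\|Y_s-\mathbb E[Y_s\mid\mathcal F_{s-1}]\|^2\le y_s$.

**Step 1: Comparison with the limit.** Summing (7) over $t\ge s$ gives
$$\Lambda_s\big(A_s-\tfrac12\rho\eta_sQ_s\big)\le\mathbb E[f(W_{s-1})-f(W_\infty)].\tag{8}$$
Use (8) at $s+1$ and bound its right side by weak convexity at $W_s$. This gives $A_{s+1}\le\mathbb E\langle H_s,U_{s+1}\rangle+\rho\Lambda_{s+1}Q_{s+1}$. Hence
$$A_{s+1}-A_s=\theta(A_{s+1}-\alpha_s)\le\theta\,\mathbb E\langle H_s,Y_s\rangle+\rho\eta_{s+1}Q_{s+1}.\tag{9}$$

**Step 2: Bounding the inner product.** Split $H_s=M_s+(G_s-M_s)-Z_s$. For the first part, expanding $u_{s+1}-u_s$ gives
$$\theta\,\mathbb E\langle M_s,Y_s\rangle=\tfrac12(u_{s+1}-u_s)-\theta(1-\theta/2)y_s.$$

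For the second part, clipping is nonexpansive and fixes $U_{s+1}$. So $(1-\theta)\|Y_{s+1}\|\le\|Y_s-\beta(G_s-M_s)\|$, and
$$\mathbb E\langle G_s-M_s,Y_s\rangle\le\frac{y_s-(1-\theta)^2y_{s+1}}{2\beta}+2\beta L^2.$$

The third part need not have mean zero, because $Y_s$ depends on $\xi_s$. Let $\Xi_s=\mathbb E[Y_s\mid\mathcal F_s]-\mathbb E[Y_s\mid\mathcal F_{s-1}]$. The matrix $Y_s-(1-\theta)Y_{s+1}=M_{s+1}-M_s$ is $\mathcal F_s$-measurable. The law of total variance therefore gives $\mathbb E\|\Xi_s\|^2=v_s-(1-\theta)^2v_{s+1}$, and
$$-\mathbb E\langle Z_s,Y_s\rangle=-\mathbb E\langle Z_s,\Xi_s\rangle\le\frac{v_s-(1-\theta)^2v_{s+1}}{2\beta}+\frac{\beta L^2}2.$$

**Step 3: A potential.** Let
$$\Psi_s=A_s-\frac{u_s}2+\frac{\theta(1-\theta)^2}{2\beta}(y_s+v_s).$$
Insert Step 2 into (9) and use $v_s\le y_s$. The remaining coefficient of $y_s$ is at most $-\theta(1-\theta/2)+2\theta^2/\beta\le0$. Thus
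$$\Psi_{s+1}\le\Psi_s+\tfrac52\theta\beta L^2+\rho\eta_{s+1}Q_{s+1}.$$
Since $M_1=0$, the last term of $\Psi_1$ is at most $u_1/8$. By (8), $A_1\le\mathbb E\,\Gamma(W_0)+u_1/4+\rho\eta_1Q_1$. So $\Psi_1\le\mathbb E\,\Gamma(W_0)+\rho\eta_1Q_1$.

Let $\bar Q=\max_{s\le n_0+1}Q_s$. Using $\rho\Lambda\le1/4$ and $\theta n_0=J+1/8$, we get $\Psi_s+2\beta L^2\le B+\bar Q/4$ for $s\le n_0$. Also $\Psi_s\ge A_s-Q_s/2$. Taking the tail average of (6) therefore gives
$$\frac{Q_s}2+[\mathbb Ed]_s+\frac{Q_{s+1}-Q_s}{2\beta}\le B+\frac{\bar Q}4\qquad(s\le n_0).\tag{10}$$

**Step 4: Conclusion.** Since $Q_1=(1-\theta)Q_2$, we have $\bar Q=Q_{s+1}$ for some $1\le s\le n_0$. At this $s$, the left side of (10) is at least $\bar Q/2$. Hence $\bar Q\le4B$. The second claim follows from (10) and $Q_{s+1}-Q_s=\theta(Q_{s+1}-\mu_s)\ge-\theta\mu_s$. ∎

### B.3 Proof of Theorem 4.7

Let $I_1,I_2,I_3$ be the three consecutive windows of length $T$ that follow time $8JT$. The output index is uniform on $I_2$.

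Since $\theta(1-\theta)^{3T}\ge1/(13T)$, every nonnegative sequence satisfies $\sum_{t=s}^{s+3T-1}x_t\le13T[x]_s$. By Lemma B.2, the sum of $\mu_t$ over the three windows is at most $52TB$. So there are deterministic indices $a\in I_1$ and $b+1\in I_3$ with $\mu_a+\mu_{b+1}\le52B$. Lemma B.2 then gives $[\mathbb Ed]_a\le6B$, and hence $\sum_{t=a}^b\mathbb Ed_t\le78TB$.

Thus Lemma A.1 applies to $I=\{a,\dots,b\}$ with $\mathcal E=182B$, $\kappa=\epsilon$ and $\zeta=0$. On $I$ we have $\eta_t/\beta\le\Lambda e^{-J}\le\delta/\epsilon$. Since $I\supseteq I_2$ and $|I|\le3T$,
$$\frac1T\sum_{t\in I_2}\mathbb E\,\mathcal G_\delta(W_t)\le3\Big(4\sqrt{\mathcal E}+\frac{4\mathcal E}\epsilon\Big).$$
For large $C_0$ we have $\mathcal E\le\epsilon^2/225$, and the right side is at most $\epsilon$. The number of calls is at most $N_1+T_1+(8J+2)JT_1$, which is the stated bound. ∎

## C Analysis of Soft Musec

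### C.1 Proof of Proposition 5.1

All matrices in the iteration are polynomials in $A$, so $\mathcal S_q$ preserves singular vectors. For a singular value $w$ of $X$, let $x_0^2=(w^2+D^2)/\|A\|\in(0,1]$ and $x_{k+1}=x_k(3-x_k^2)/2$. By induction, the corresponding eigenvalues of $Y_k$ and $Z_k$ are $x_0x_k$ and $x_k/x_0$. The output singular value is therefore
$$s=\frac{x_q\,w}{\sqrt{1+w^2/D^2}}\in[0,w].$$
The identity $1-x_{k+1}^2=(1-x_k^2)^2(4-x_k^2)/4$ gives $1-x_q\le\exp(-2^qx_0^2)$. Also $(w-s)^2\le w^2-s^2$, so $\|X-\mathcal S_q(X)\|^2\le\mathcal D(X)$.

Suppose first that $\|X\|_2>D$. The largest singular value has $s^2\le w^2/2$, so $\mathcal D(X)\ge D^2/2\ge4\kappa^2$. Then $\|X-\mathcal S_q(X)\|\le\sqrt{\mathcal D(X)}\le\mathcal D(X)/(2\kappa)$.

Now suppose that $\|X\|_2\le D$, so that $x_0^2\ge1/(2\sqrt r)$. Write $\mathcal D(X)=\mathcal D_1+\mathcal D_2$, where $\mathcal D_1$ collects the singular values $w\ge2\kappa$. For these, $w-s\le(w^2-s^2)/(2\kappa)$. For the others,
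$$1-\frac sw\le\gamma:=\frac{2\kappa^2}{D^2}+\exp\Big(-\frac{2^q}{2\sqrt r}\Big),$$
so $(w-s)^2\le\gamma(w^2-s^2)$. Consequently
$$\|X-\mathcal S_q(X)\|\le\frac{\mathcal D_1}{2\kappa}+\sqrt{\gamma\mathcal D_2}\le\frac{\mathcal D(X)}{2\kappa}+\frac{\gamma\kappa}2.\qquad∎$$

### C.2 Proof of Corollary 5.2

The chosen $\kappa$ satisfies $\kappa\le\min\{\nu,D/4\}$ and $\kappa^3/D^2\le\kappa\nu^2/(16L^2)=\beta\nu/2$. The choice of $q$ makes the exponential in Proposition 5.1 at most $\beta$. So $\zeta\le\beta\nu$, and Appendix A.3 applies with $\nu/\kappa=\max\{1,4L/D\}$. ∎

## D Proofs of the Lower Bounds

We identify $\mathbb R^{m\times n}$ with $\mathbb R^d$, where $d=mn$.

### D.1 Proof of Theorem 6.1

Fix a unit vector $u$, and answer every query with $4\epsilon u$. This determines the queries $x_1,\dots,x_N$ and the law of the output $\hat x$. For $d\ge N+2$, choose a unit vector $v$ orthogonal to $u$ and to all queries. Choose its sign so that $\Pr(\langle v,\hat x\rangle\ge0)\ge1/2$.

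Let $w=8\epsilon/\rho$ and $b(t)=(1-\min_i|t-\langle u,x_i\rangle|/w)_+$. Define
$$f(x)=4\epsilon\Big(\max\{\langle v,x\rangle,-2\delta\}+\int_{-\infty}^{\langle u-v,x\rangle}b(t)\,dt\Big).$$
This is a convex function plus a function with $\rho$-Lipschitz gradient, so it is $\rho$-weakly convex. Since $\int b\le Nw$,
$$f(0)-\inf f\le8\epsilon\delta+32N\epsilon^2/\rho\le\Delta.$$

Every subgradient has the form $4\epsilon(bu+(\iota-b)v)$, where $b=b(\langle u-v,x\rangle)$ and $\iota\in[0,1]$. Its norm is at most $6\epsilon\le L$. At each query, $b=\iota=1$, so an exact oracle gives the answers used above.

If $\langle v,\hat x\rangle\ge0$, then $\iota=1$ on the whole $\delta$-ball around $\hat x$. Every subgradient there has inner product $2\sqrt2\,\epsilon$ with the unit vector $(u+v)/\sqrt2$. Hence $\mathbb E\,\mathcal G_\delta(\hat x)\ge\sqrt2\,\epsilon>\epsilon$. ∎

### D.2 A Long Chain with a Small Lipschitz Constant

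Let $K\ge1$ and $S=2^K-1$. For $y\in\mathbb R^S$, let $j(y)$ be the largest index with $|y_j|>1$, or $0$ if there is none.

**Lemma D.1.** There is a function $\Phi:\mathbb R^S\to\mathbb R$ with the following properties.

1. $\Phi(0)-\inf\Phi\le C2^K$, $\|\nabla\Phi\|\le CK^{3/2}$, and $\nabla\Phi$ is $C$-Lipschitz.
2. $\partial_i\Phi(y)=0$ for $i>j(y)+1$, and $|\partial_i\Phi(y)|\le1$ for $i=j(y)+1$.
3. If $j(y)<S$, then $\|\nabla\Phi(y)\|\ge1$.
4. $\langle\nabla\Phi(y),y\rangle\ge-C_K$, where $C_K$ depends only on $K$.

*Proof.* **Construction.** Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $1\le h\le K$, let $\ell_h=2^{3h/4}+2^h/K$, and define
$$\chi_h(u)=\chi\Big(\frac{u-2}{\ell_h}\Big),\qquad\phi_h(u)=\int_{-\infty}^u\chi(v-1)\,\chi(\ell_h+3-v)\,dv,$$
$$\psi(u)=\int_{-\infty}^u\chi(v+3)\,\chi(3-v)\,dv.$$
Then $\phi_h'=1$ on $[2,2+\ell_h]$ and $\psi'=1$ on $[-2,2]$. Also $0\le\phi_h\le\ell_h+2$ and $0\le\psi\le6$.

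Let $A_0=6$ and $A_h=2A_{h-1}+\ell_h+2$. The sum $\sum_{h\le K}2^{-h}\ell_h$ is at most $7$, so $A_h\le C2^h$.

Take a complete binary tree with leaves $0,\dots,S$. Give the label $i$ to the lowest common ancestor of leaves $i-1$ and $i$. The path to leaf $i$ then turns right at node $i$ if $i\ge1$, and left at node $i+1$ if $i<S$.

Assign the function $\psi(y_i)$ to leaf $i-1$, and the function $0$ to leaf $S$. If node $i$ has height $h$ and its left and right children carry $g_-$ and $g_+$, assign to it
$$(1-\chi_h(y_i))\,g_-+\chi_h(y_i)\,(A_{h-1}+g_+)+\phi_h(y_i).$$
By induction, functions at height $h$ take values in $[0,A_h]$. Let $g$ be the function at the root, and set
$$\Phi=-g+P,\qquad P(y)=\int_0^{\|(-\mathbf 1-y)_+\|}\min\{1,v\}\,dv.$$

The function $P\ge0$ is the Moreau envelope of the distance to $\{y\ge-\mathbf 1\}$. Its gradient is $1$-Lipschitz and has norm at most one. That gradient has nonpositive entries and is supported on $\{i:y_i<-1\}$. Its norm equals one if some $y_i\le-2$.

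**The gradient.** Consider a random descent from the root that turns right at a node $i$ of height $h$ with probability $\chi_h(y_i)$. Let $p_i$ be the probability of visiting node $i$, and $q_i$ the probability of ending at leaf $i$. The $p_i$ sum to one at each height. Unrolling the recursion gives
$$\partial_ig=p_ic_i+q_{i-1}\psi'(y_i),\qquad c_i=\chi_h'(y_i)(A_{h-1}+g_+-g_-)+\phi_h'(y_i).\tag{11}$$
Since $0\le A_{h-1}+g_+-g_-\le C2^h$,
$$0\le\phi_h'(y_i)\le c_i\le C\min\{2^{h/4},K\}.$$

**Property 1.** The gap bound follows from $0\le g\le A_K$ and $P(0)=0$. By (11),
$$\|\nabla g\|\le1+CK\Big(\sum_ip_i\Big)^{1/2}\le CK^{3/2}.$$
The same unrolling and the triangle inequality show that every function at height $h$ has gradient norm at most $1+C\sum_{k\le h}2^{k/4}\le C2^{h/4}$.

Differentiating the recursion twice gives
$$\nabla^2g=\mathrm{diag}\big(p_i\phi_h''(y_i)+q_{i-1}\psi''(y_i)\big)+\sum_ip_iX_i,$$
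where $h$ is the height of node $i$ and, with $z=\nabla g_+-\nabla g_-$,
$$X_i=\chi_h''(y_i)(A_{h-1}+g_+-g_-)e_ie_i^\top+\chi_h'(y_i)(e_iz^\top+ze_i^\top).$$
The diagonal part has spectral norm at most $C$. Also
$$\|X_i\|_2\le C\big(2^h\ell_h^{-2}+2^{h/4}\ell_h^{-1}\big)\le C2^{-h/2}.$$
Summing over heights gives $\|\nabla^2g\|_2\le C$.

**Property 2.** If $i>j(y)$, then $|y_i|\le1$, so $c_i=\partial_iP=0$ and $|\partial_i\Phi|\le q_{i-1}$. If $i>j(y)+1$, the descent cannot turn right at node $i-1$, so $q_{i-1}=0$.

**Property 3.** All contributions to $\nabla\Phi$ are entrywise nonpositive, so it suffices to find one with norm at least one. The descent is deterministic until it meets a node with $y_i\in[2,2+\ell_h]$. At the first such node, $p_i=1$ and $c_i\ge1$.

If it meets no such node, it reaches a single leaf with probability one. This leaf is not $S$, because $y_S\le1$. So it is a leaf $i-1$, reached by a left turn at node $i$, and $y_i<2$. Then either $q_{i-1}\psi'(y_i)=1$, or $y_i<-2$ and $\|\nabla P\|=1$.

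**Property 4.** We have $\langle\nabla P(y),y\rangle\ge0$. Each $\partial_ig$ is bounded, and it vanishes unless $|y_i|\le\ell_K+3$. ∎

### D.3 Hiding the Coordinates

The next lemma is a version of the standard random rotation argument.

**Lemma D.2.** Let $E\in\mathbb R^{d\times S}$ be uniformly random with orthonormal columns $E_i$. A randomized procedure adaptively submits $N+1$ vectors. After submitting $x$, it sees $E^\top x$ and may then ask to see some columns of $E$.

Fix $\gamma\in(0,1)$ and let $d$ be large enough. With probability at least $3/4$, every submitted $x$ satisfies $|\langle x,E_i\rangle|\le\gamma\|x\|$ for all columns not seen before $x$ was submitted.

*Proof.* Let $V$ be the span of the vectors submitted and the columns seen so far. Applying an orthogonal map that fixes $V$ pointwise to $E$ leaves the history unchanged. The conditional law of $E$ is therefore invariant under such maps.

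When $x\notin V$ is submitted, let $w$ be its normalized component orthogonal to $V$. By invariance, $\mathbb E\|E^\top w\|^2\le S/(d-S-N)$. For large $d$, Markov's inequality gives $\sum_w\|E^\top w\|^2\le\gamma^2/2$ with probability at least $3/4$. Assume this event.

Each submitted vector decomposes as $x=x'+x''$. Here $x'$ lies in the span of the vectors $w$ obtained up to that submission, and $x''$ lies in the span of the previously seen columns. The vectors $w$ are orthonormal, so $\|E^\top x'\|^2\le\gamma^2\|x'\|^2/2$. Hence
$$\|x\|^2\ge\|(I-EE^\top)x'\|^2\ge\|x'\|^2/2.$$
For an unseen column, $|\langle x,E_i\rangle|=|\langle x',E_i\rangle|\le\gamma\|x\|$. ∎

### D.4 Proof of Theorem 6.2

**Step 1: Embedding.** For a large radius $R$, let $s(x)=\chi(3-\|x\|/R)\,x$. Then $s(x)=x$ for $\|x\|\le2R$, and $\|s(x)\|\le3R$ everywhere. The first and second derivatives of $s$ have operator norms at most $C$ and $C/R$. Define
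$$f_E(x)=\Phi(E^\top s(x))+C_1K^{3/2}\sqrt{R^2+\|x\|^2},$$
where $C_1$ is a large absolute constant. For $R\ge K^{3/2}$, the function $f_E$ satisfies Property 1 of Lemma D.1 with new constants.

Write $y=E^\top s(x)$. We claim that $\|\nabla f_E(x)\|\ge1/2$ whenever $j(y)<S$.

- If $\|x\|>2R$, the gradient of the second term exceeds that of the first in norm by at least one, by the choice of $C_1$.
- If $\|x\|\le2R$, then $\nabla f_E(x)=E\nabla\Phi(y)+ax$ with $0\le a\le C_1K^{3/2}/R$. Properties 3 and 4 give $\|\nabla f_E(x)\|^2\ge1-2aC_K\ge1/4$ for large $R$.

**Step 2: The oracle.** Let $\xi$ be Bernoulli with mean $p$. The oracle computes $\nabla f_E(x)$ by the chain rule, but multiplies coordinate $j(y)+1$ of $\nabla\Phi(y)$, if there is one, by $\xi/p$. It is unbiased. By Properties 1 and 2, its second moment is at most $C(K^3+1/p)$.

The answer and the value $f_E(x)$ are determined by $x$, $E^\top x$, $\xi$ and the columns of $E$ with index at most $j(y)+\xi$. So a method with $N$ queries can be simulated by a procedure as in Lemma D.2, with its output as the last submitted vector.

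Take $\gamma=1/(3R)$. Since $s(x)$ is a multiple of $x$, on the event of that lemma $j(y)$ never exceeds the number of columns already seen. This number then grows by at most $\xi$ per query.

If $N\le S/(4p)$, Markov's inequality shows that fewer than $S$ of the coins equal one, with probability at least $3/4$. So the output satisfies $\|\nabla f_E\|\ge1/2$ with probability at least $1/2$. By averaging, the same holds for some fixed $E$.

**Step 3: Scaling.** Let $f(x)=8\epsilon\lambda f_E(x/\lambda)$ with $\lambda=C\max\{\delta,\epsilon/\rho\}$, and scale the oracle in the same way. For a suitable constant, $\nabla f$ is $\min\{\rho,\epsilon/\delta\}$-Lipschitz. In particular, $f$ is $\rho$-weakly convex.

Choose $K$ so that $c\mathcal T/2<2^K\le c\mathcal T$. For small $c$, the initial gap is at most $C\epsilon\lambda2^K\le\Delta$. Choose $p=C\epsilon^2/L^2$ with a suitable constant. The hypothesis on $L$ makes $p\le1$, and it makes the second moment $C\epsilon^2(K^3+1/p)$ at most $L^2$. Thus both assumptions hold.

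If $N\le S/(4p)$, the output has gradient norm at least $4\epsilon$ with probability at least $1/2$. The gradient changes by at most $\epsilon$ within distance $\delta$, so $\mathcal G_\delta\ge3\epsilon$ on this event. Hence $\mathbb E\,\mathcal G_\delta\ge3\epsilon/2$. Since $S/(4p)\ge c\,\mathcal TL^2/\epsilon^2$, the theorem follows. ∎
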